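\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the structure-preserving deflation of zero eigenvalues for damped mass-spring systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a quadratic matrix polynomial with positive definite mass matrix and positive semidefinite damping and stiffness matrices, Alam, Mehrmann and Truhar constructed a Hermitian pencil that keeps all nonzero eigenvalues and has no zero eigenvalue. We prove their deflation theorem in full by an elementary argument that needs no auxiliary lemmas, canonical forms or realization theory. The argument also removes an incorrect step from the original proof. If the polynomial is regular, the same argument deflates the zero eigenvalue when the mass matrix is only positive semidefinite.
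\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the quadratic eigenvalue problem
\begin{equation}\label{qep}
P(\lam)v=0,\qquad P(\lam):=\lam^2M+\lam D+K,
\end{equation}
in which $M\in\C^{n\times n}$ is Hermitian positive definite and $D,K\in\C^{n\times n}$ are Hermitian positive semidefinite. It governs the free motion $M\ddot x+D\dot x+Kx=0$ of a damped mass-spring system; see \cite{TisM01,Ves11}. A singular $K$ produces the eigenvalue $0$, which one would like to remove before computing the rest of the spectrum. Its multiplicity depends on the damping, as a single mass already shows.

\begin{example}
For $P(\lam)=m\lam^2+d\lam$ with $m>0$, the eigenvalue $0$ is simple if $d>0$ and double if $d=0$. A motion that meets no spring thus contributes one zero eigenvalue, and it contributes a second one if it meets no damper either.
\end{example}

Deflation methods for general quadratic problems are discussed in \cite{DrmS19}, and trimmed linearizations of structured polynomials in \cite{ByeMX08}. For \eqref{qep}, Alam, Mehrmann and Truhar \cite{AlaMT25} construct an explicit Hermitian pencil $H(\lam)$ whose eigenvalues are exactly the nonzero eigenvalues of $P(\lam)$. Their main result, \cite[Theorem~11]{AlaMT25}, establishes this property and determines the multiplicity of $0$. Its proof, the only one of the complete statement that we know, transfers multiplicities by means of a minimal realization, the Smith--McMillan form and a theorem of Rosenbrock \cite{Ros70}. It then derives $0\notin\Lam(H)$ from the claim that the reduced damping matrix is definite, which need not be true.

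Our goal is a shorter and self-contained proof. All four determinants in the theorem turn out to be monomial multiples of $\det H(\lam)$, so everything depends on showing that $\det H(0)\ne0$. We obtain this by a dimension count in the \emph{unreduced} problem, so that the reduced damping and stiffness matrices never have to be examined.

The individual tools are known. The congruence below is that of \cite{AlaMT25}, written in one step. The determinant relation between $P(\lam)$ and the unreduced pencil occurs in the proof of \cite[Lemma~5]{AlaMT25}, and a similar dimension count is used for purely imaginary eigenvalues in \cite[Section~4]{AlaMT25}. The nullspace computation is the usual one for saddle point matrices; see \cite[Section~3]{BenGL05} and \cite[Proposition~9]{MehMW21}. We recall the formula for the multiplicity of $0$ in $P(\lam)$ from Taslaman's work on real semidefinite coefficients \cite{Tas15}, and claim no novelty for it. What we add is that these elementary facts, suitably ordered, prove the whole theorem. Section~\ref{sec:deflation} contains the proof, and Section~\ref{sec:singular} treats singular mass matrices.

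We write $\cN(A)$ for the nullspace of $A$, and $A>0$ (resp., $A\ge0$) if $A$ is Hermitian positive definite (resp., semidefinite). A square matrix polynomial $F(\lam)$ is \emph{regular} if $\det F\not\equiv0$. In that case $\Lam(F)$ is the set of zeros of $\det F$ in $\C$, and the \emph{algebraic multiplicity} of $\mu\in\C$ is the order to which $\det F$ vanishes at $\mu$, possibly $0$. Blocks may be empty. An empty square matrix has determinant $1$ and counts as positive definite.

\section{Deflation of zero and infinite eigenvalues}\label{sec:deflation}

We use the construction of \cite{AlaMT25}. Factor $K=GG^*$ with $G\in\C^{n\times r}$ of rank $r$, and attach to $P(\lam)$ the Hermitian pencil
\[
S(\lam):=\begin{bmatrix}\lam M+D&G\\ G^*&-\lam I_r\end{bmatrix}.
\]
Define $k$ by $\rank\begin{bmatrix}D&G\end{bmatrix}=n-k$, so that $r\le n-k$ and the space
\[
\cV:=\cN(D)\cap\cN(G^*)
\]
has dimension $k$. Let $Q=\begin{bmatrix}Q_1&Q_2\end{bmatrix}$ be any unitary matrix such that the $k$ columns of $Q_2$ span $\cV$. A rank revealing QR factorization of $\begin{bmatrix}D&G\end{bmatrix}$ supplies one. With $M_{ij}:=Q_i^*MQ_j$ we have $M_{22}>0$, and we set
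\[
\widehat M:=M_{11}-M_{12}M_{22}^{-1}M_{12}^*,\qquad
D_{11}:=Q_1^*DQ_1,\qquad \widehat G:=Q_1^*G.
\]
The reduced pencil and the reduced polynomial are
\begin{equation}\label{defH}
H(\lam):=\begin{bmatrix}\lam\widehat M+D_{11}&\widehat G\\ \widehat G^*&-\lam I_r\end{bmatrix},\qquad
\widehat P(\lam):=\lam^2\widehat M+\lam D_{11}+\widehat G\widehat G^*.
\end{equation}

\begin{theorem}[{\cite[Theorem~11]{AlaMT25}}]\label{thm:main}
Let $P(\lam)=\lam^2M+\lam D+GG^*$ with $M>0$, $D\ge0$, $\rank G=r$ and $\rank\begin{bmatrix}D&G\end{bmatrix}=n-k$.
\begin{itemize}
\item[(a)] Counted with multiplicity, each of $S(\lam)$ and $P(\lam)$ has exactly $n+r-k$ nonzero eigenvalues. The algebraic multiplicity of $0$ is $k$ for $S(\lam)$ and $n+k-r$ for $P(\lam)$.
\item[(b)] We have $\widehat M>0$, and there is a nonsingular matrix $X$, independent of $\lam$, such that
\begin{equation}\label{split}
X^*S(\lam)X=\diag\bigl(H(\lam),\lam M_{22}\bigr).
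\end{equation}
Moreover,
\[
\Lam(\widehat P)\setminus\{0\}=\Lam(H)=\Lam(S)\setminus\{0\}=\Lam(P)\setminus\{0\}.
\]
If $n=k+r$, then also $\Lam(\widehat P)=\Lam(H)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Splitting.} Put
\[
Z:=Q_1-Q_2M_{22}^{-1}M_{12}^*,\qquad
X:=\begin{bmatrix}Z&0&Q_2\\0&I_r&0\end{bmatrix}.
\]
Since $X$ arises from $\diag(Q,I_r)$ by a block column addition and a permutation, $|\det X|=1$. We have $Q_2^*MZ=0$, and therefore $\widehat M=Q_1^*MZ=Z^*MZ>0$. From $DQ_2=0$ and $G^*Q_2=0$ we get $Z^*DZ=D_{11}$ and $Z^*G=\widehat G$. Multiplying out gives \eqref{split}.

\emph{Counting.} If $S(0)\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]=0$, then $G^*x=0$ and $Dx=-Gy$, so $x^*Dx=0$. As $D\ge0$, this forces $Dx=0$. Thus $x\in\cV$, and $y=0$ because $G$ has full column rank. Hence $\dim\cN(S(0))\le k$. The zero block in $X^*S(0)X=\diag(H(0),0_{k\times k})$ already accounts for $k$ dimensions, so $H(0)$ is nonsingular.

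\emph{Determinants.} Let $h(\lam):=\det H(\lam)$ and $c:=\det M_{22}>0$. Taking determinants in \eqref{split}, in the identity
\begin{equation}\label{tri}
S(\lam)\begin{bmatrix}\lam I_n&0\\G^*&I_r\end{bmatrix}
=\begin{bmatrix}P(\lam)&G\\0&-\lam I_r\end{bmatrix},
\end{equation}
and in the same identity for $H,\widehat P,\widehat G$ with $n-k$ in place of $n$, we obtain
\begin{equation}\label{dets}
\begin{aligned}
\det S(\lam)&=c\,\lam^{k}\,h(\lam),\\
\det P(\lam)&=(-1)^rc\,\lam^{n+k-r}\,h(\lam),\\
\det\widehat P(\lam)&=(-1)^r\lam^{n-k-r}\,h(\lam).
\end{aligned}
\end{equation}
Here $h(0)\neq0$, and $\deg h=n+r-k$ because $\diag(\widehat M,-I_r)$ is nonsingular. All assertions about eigenvalues can now be read off from \eqref{dets}.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite{AlaMT25} the nonsingularity of $H(0)$ is deduced from definiteness of $D_{11}$, which fails in Example~\ref{ex:three} below. That proof can be repaired by applying \cite[Lemma~10]{AlaMT25} to the reduced matrices. This brings in a second QR factorization and the block nullity result \cite[Lemma~7]{AlaMT25}. The counting step replaces all of this, and \eqref{dets} replaces the appeal to Rosenbrock's theorem.

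Another route would combine the nullspace computation with the semisimplicity of $0$ for the dissipative Hamiltonian pencil $\diag(I_n,-I_r)S(\lam)$; see \cite{MehMW18} and \cite[Theorem~2]{MehMW21}. That result is not needed either. Semisimplicity is instead a consequence of \eqref{split} and $h(0)\neq0$.
\end{remark}

\begin{remark}\label{rem:partial}
Theorem~\ref{thm:main} involves only algebraic multiplicities, but \eqref{tri} also yields the statement on partial multiplicities in \cite[Remark~13]{AlaMT25}. For $\lam\ne0$ it reads
\[
\begin{bmatrix}I_n&G/\lam\\0&I_r\end{bmatrix}S(\lam)\begin{bmatrix}\lam I_n&0\\G^*&I_r\end{bmatrix}
=\diag\bigl(P(\lam),-\lam I_r\bigr),
\]
and likewise for $H$ and $\widehat P$. Partial multiplicities at $\mu$ are unchanged under multiplication by matrix functions that are analytic and invertible at $\mu$; see \cite{GohLR82}. Together with \eqref{split}, this shows that $P$, $S$, $H$ and $\widehat P$ have the same partial multiplicities at every $\mu\ne0$.
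\end{remark}

\begin{remark}
If $K>0$ and $M,D\ge0$, then Theorem~\ref{thm:main} applies to the reverse polynomial $\lam^2K+\lam D+M$ and deflates the eigenvalue $\infty$ of $P(\lam)$.
\end{remark}

The following example illustrates \eqref{dets} and has a singular reduced damping matrix.

\begin{example}\label{ex:three}
Let
\[
M=\begin{bmatrix}2&0&1\\0&1&0\\1&0&1\end{bmatrix},\qquad
D=\begin{bmatrix}0&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad
G=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
Then $n=3$ and $r=k=1$, and we may take $Q=I_3$. This gives $c=1$, $\widehat M=I_2$ and $D_{11}=\diag(0,1)$, which is not definite. Nevertheless
\[
h(\lam)=\det\begin{bmatrix}\lam&0&1\\0&\lam+1&0\\1&0&-\lam\end{bmatrix}=-(\lam+1)(\lam^2+1)
\]
does not vanish at $0$. In agreement with \eqref{dets}, we have $\det S=\lam h$, $\det P=-\lam^3h$ and $\det\widehat P=-\lam h$.
\end{example}

\section{Singular mass matrices}\label{sec:singular}

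The case in which both $M$ and $K$ are singular is left aside in \cite[Remark~18]{AlaMT25}. For the deflation of the eigenvalue $0$, it requires only one more observation.

\begin{corollary}\label{cor:singular}
Replace the assumption $M>0$ in Theorem~\ref{thm:main} by the assumptions that $M\ge0$ and that $P(\lam)$ is regular. Then $M_{22}>0$, $\widehat M\ge0$, and \eqref{split} and \eqref{dets} hold with $h(0)\ne0$. In particular, $\Lam(H)=\Lam(P)\setminus\{0\}$, and $0$ has algebraic multiplicity $n+k-r$ for $P(\lam)$.
\end{corollary}

\begin{proof}
If $M_{22}v=0$, then $MQ_2v=0$ since $M\ge0$. Hence $P(\lam)Q_2v=0$ for all $\lam$, and regularity gives $v=0$. Thus $M_{22}>0$. Apart from this, the proof of Theorem~\ref{thm:main} uses $M>0$ only to make the inequality $Z^*MZ\ge0$ strict and to determine $\deg h$.
\end{proof}

If $M$ is singular, then so is $\widehat M$. The pencil $H(\lam)$ then retains infinite eigenvalues, and $\deg h<n+r-k$.

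\section{Conclusion}

For $M>0$ and $D,K\ge0$, the deflation theorem of Alam, Mehrmann and Truhar follows from one congruence, one dimension count and one block triangular identity. Its spectral assertions are all contained in the three formulas \eqref{dets} with $h(0)\neq0$. These formulas remain valid for a regular polynomial with $M,D,K\ge0$.

\end{document}
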